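# Sharp Taylor estimates for value functions in parametric dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kien, Liou, Wong and Yao computed the Fréchet subdifferential of the value function of a nonconvex dynamic program whose solution map has an upper Lipschitzian selection. We determine how much more this hypothesis gives when the costs are $C^4$ and the optimal control is interior, with no condition on the Hessian. For $n$ control variables and a small perturbation of size $\tau$, an affine correction of the control is optimal up to an error of order $\min\{n,\log(1/\tau)\}^2\tau^4$. Quartic polynomial costs attain this order. For sufficiently smooth costs, we also show that an interior selection of Hölder order $\alpha$ makes the value function Hölder of order $\max\{1+\alpha,\min\{4\alpha,2\alpha+2\}\}$. This exponent is sharp, even for $C^\infty$ costs when $\alpha\ge1/3$.

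**Key words:** Dynamic programming, value functions, upper Lipschitzian selections, degenerate minima, Hölder regularity.

## 1 Introduction

Consider the problem of choosing $u=(u_0,\dots,u_{N-1})$ to minimize

$$\sum_{k=0}^{N-1}h_k(x_k,u_k,w_k)+h_N(x_N) \tag{1}$$

subject to

$$x_{k+1}=A_kx_k+B_ku_k+T_kw_k,\qquad u_k\in\Omega_k,\qquad k=0,\dots,N-1. \tag{2}$$

The initial state $x_0$ is given. The states $x_k$, controls $u_k$ and parameters $w_k$ lie in Euclidean spaces.

Write $u\in\mathbb R^n$, $w=(w_0,\dots,w_{N-1})\in\mathbb R^d$ and $\Omega=\prod_k\Omega_k$. By (2), the states are affine in $(u,w)$, so (1) is a function $F(u,w)$ as smooth as the $h_k$. Put

$$V(w)=\inf_{u\in\Omega}F(u,w),$$

and let $S(w)$ be the set of optimal controls. Every function $F$ arises in this way: take $N=1$, $h_0=F$, $h_1=0$, $x_1=x_0+w_0$ and $\Omega=\mathbb R^n$. We call this the *one-stage problem* with cost $F$.

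Building on Mordukhovich, Nam and Yen [12], Kien, Liou, Wong and Yao [9] showed that an adjoint system describes the Fréchet subdifferential of $V$ exactly when, besides regularity assumptions on the data, $S$ has an upper Lipschitzian selection. Their Corollary 1.1 treats interior optimal controls. Further first-order results appear in [1, 3].

Second-order expansions of value functions under stability assumptions on the solutions are developed in [5, 6]. Benko and Mehlitz [2] treat second subderivatives under inner calmness*, a weakening of the selection hypothesis. The standard route to higher orders assumes that $F_{uu}$ is positive definite. The solution is then smooth, and its linearization loses $O(|w-\bar w|^4)$ in cost, with a constant involving $F_{uu}^{-1}$. The fourth-order bound for certainty-equivalent control in [11] also assumes positive definiteness. For degenerate convex problems in one variable, Kiselman [10] and Boman [4] discovered finite limits to the smoothness of infimal convolutions.

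We ask what the selection hypothesis yields without convexity or nondegeneracy. Our estimates do not involve the smallest nonzero eigenvalue of $F_{uu}$. They therefore remain uniform where the rank of $F_{uu}$ changes.

We need two notions. For $s>0$ and $m=\lceil s\rceil-1$, a map is of class $\mathrm{Lip}(s)$ if it is $C^m$ and its $m$th derivative is locally Hölder with exponent $s-m$. Thus $\mathrm{Lip}(4)=C^{3,1}$. Derivatives are measured in the operator norms induced by the Euclidean norm $|\cdot|$.

Let $\alpha>0$ and $q=\max\{4,\lceil2\alpha+2\rceil\}$. We say that **$(H_\alpha)$ holds at $\bar w$**, with constants $L\ge1$, $M>0$ and $0<\rho\le1$, if some $\bar u\in S(\bar w)$ has the following properties.

* The closed ball $B(\bar u,\rho)$ lies in $\Omega$. The function $F$ is $C^q$ near $B(\bar u,\rho)\times B(\bar w,\rho)$, and $\|D^jF\|\le M$ on this set for $1\le j\le q$.
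* There are $u(w)\in S(w)$ and a polynomial map $p$ of degree less than $\alpha$, with $p(\bar w)=\bar u$ and $\|D^jp(\bar w)\|\le L$ for $j\ge1$, such that
$$|u(w)-p(w)|\le L|w-\bar w|^\alpha\qquad\text{for }|w-\bar w|\le\rho.$$

So $(H_1)$ asks for $C^4$ costs, an interior optimal control and the upper Lipschitzian selection of [9]. Our main result is the following.

**Theorem 1.1** *(i) Assume $(H_1)$ at $\bar w$. Put $\Lambda=-F_{uu}^{\dagger}F_{uw}$, evaluated at $(\bar u,\bar w)$, where $\dagger$ denotes the pseudoinverse. If $\tau=L|w-\bar w|/\rho\in(0,1/16]$, then*

$$0\le F\big(\bar u+\Lambda(w-\bar w),w\big)-V(w)\le CM\min\{n,\log_2(1/\tau)\}^2\,\tau^4, \tag{3}$$

*where $C$ is an absolute constant.*

*(ii) There are absolute constants $L,M,\rho$ with the following property. For each $n\ge10$, some one-stage problem with $n$ control variables, a scalar parameter and a quartic polynomial cost satisfies $(H_1)$ at $\bar w=0$ with these constants, has $\bar u=0$, $\Lambda=0$ and $F(0,\cdot)=0$, and obeys*

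$$-V(w)\ge\tfrac12\min\{n,\lfloor\log_2(1/|w|)\rfloor\}^2\,w^4\qquad\text{for }0<|w|\le\rho. \tag{4}$$

Hence $V$ has a cubic Taylor polynomial at $\bar w$. The best constant in the fourth-order remainder grows like $n^2$, and the best remainder independent of $n$ has order $\tau^4\log^2(1/\tau)$.

The second result shows what happens when the selection hypothesis is weakened or strengthened. Put

$$s(\alpha)=\begin{cases}1+\alpha,&0<\alpha\le1/3,\\ 4\alpha,&1/3\le\alpha\le1,\\ 2\alpha+2,&\alpha\ge1.\end{cases}$$

**Theorem 1.2** *Let $\alpha>0$ and $s=s(\alpha)$.*

*(i) If $(H_\alpha)$ holds at $\bar w$, there is a polynomial $P$ of degree less than $s$ such that*

$$|V(w)-P(w)|\le C|w-\bar w|^s\qquad\text{for }|w-\bar w|\le\delta, \tag{5}$$

*where $C,\delta>0$ depend only on $\alpha,n,d,L,M,\rho$. If $(H_\alpha)$ holds with the same constants at every point of an open set, then $V$ is $\mathrm{Lip}(s)$ there.*

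*(ii) There is a one-stage problem with $n=d=1$ and unique optimal controls such that $(H_\alpha)$ holds with the same constants on $(-1,1)$, but $V$ is not $\mathrm{Lip}(s')$ near $0$ for any $s'>s$. For $\alpha\ge1/3$, its cost can be taken $C^\infty$.*

The usual envelope argument, together with the quadratic dependence of the loss on the control error (the principle behind Wigner's $2n+1$ rule), gives the exponent $\max\{1+\alpha,2\alpha\}$. Theorem 1.2 improves this for every $\alpha>1/3$. The case $\alpha=1$ gives the following.

**Corollary 1.1** *Suppose that the $h_k$ are $C^4$ and that, on an open set, $S$ has a locally Lipschitz selection with values in $\operatorname{int}\Omega$. Then $V$ is locally $C^{3,1}$ on that set.*

Interiority is needed: $\min_{u\ge0}(u-w)^2$ has a Lipschitz minimizer but is not $C^2$.

Section 2 proves the two upper estimates for an abstract problem. Sections 3 and 4 apply them and construct the examples.

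## 2 Two results on Taylor expansions of value functions

Let $\mathbb B_n$ be the closed unit ball of $\mathbb R^n$. Call $G$ *$\alpha$-admissible* if it is $C^q$ near $\mathbb B_n\times\mathbb B_d$ and, for each $w\in\mathbb B_d$,

$$\mu(w):=\min_{y\in\mathbb B_n}G(y,w)$$

is attained at a point $y(w)$ with $|y(w)|\le\frac12|w|^\alpha$. This point is interior, so

$$G_y(y(w),w)=0,\qquad G_{yy}(y(w),w)\succeq0. \tag{6}$$

Write $\|G\|_q=\max_{0\le j\le q}\sup\|D^jG\|$, with suprema over $\mathbb B_n\times\mathbb B_d$. Put $\beta=\min\{\alpha,1\}$ and $\sigma=2\alpha+2\beta$. Note that $q\beta\ge\sigma$.

**Theorem 2.1** *Let $G(y,t)$ be $1$-admissible with $d=1$, $\|G\|_4\le1$ and $G_{yt}(0,0)=0$. Then, with an absolute constant $C$,*

$$G(0,\varepsilon)-\mu(\varepsilon)\le C\min\{n,2+\log_2(1/\varepsilon)\}^2\varepsilon^4\qquad\text{for }0<\varepsilon\le1/2.$$

**Theorem 2.2** *Let $G$ be $\alpha$-admissible with $\|G\|_q\le M$. There is a polynomial $P$ of degree less than $\sigma$ such that $|\mu(w)-P(w)|\le C|w|^\sigma$ on $\mathbb B_d$, where $C$ depends only on $\alpha,n,d,M$.*

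The proofs rest on two lemmas. Put

$$A=G_{yy}(0,0),\qquad T=G_{yyy}(0,0),\qquad [v]=\langle Av,v\rangle^{1/2}.$$

If $\|G\|_q\le1$, then $0\preceq A\preceq I$. The first lemma is a standard inequality of Glaeser's type [8].

**Lemma 2.1** *If $G$ is $\alpha$-admissible and $\|G\|_q\le1$, then, with an absolute constant $C$,*

$$|T(v_1,v_2,v_3)|\le C\big([v_1]|v_2||v_3|+|v_1|[v_2]|v_3|+|v_1||v_2|[v_3]\big).$$

*Proof.* The origin minimizes $G(\cdot,0)$. For $|v|=1$ and $0<h\le1$, expansion at $\pm hv$ gives

$$0\le \frac{h^2}{2}[v]^2-\frac{h^3}{6}|T(v,v,v)|+\frac{h^4}{24}.$$

Take $h=[v]$, or let $h\to0$ if $[v]=0$. By homogeneity, $|T(v,v,v)|\le4[v]|v|^2$ for all $v$. Polarization gives the assertion for unit vectors $v_i$, and hence in general. $\square$

**Lemma 2.2** *Let $G$ be $\alpha$-admissible with $\|G\|_q\le1$ and $G(0,\cdot)=0$. If $0<r\le1$ and $\|A\|\le r^{2\beta}$, then*

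$$G_r(\xi,\omega)=r^{-\sigma}G(r^\alpha\xi,r\omega)$$

*is $\alpha$-admissible, has value function $r^{-\sigma}\mu(r\omega)$, and satisfies $\|G_r\|_q\le C_1$. Here $C_1\ge1$ depends only on $\alpha,n,d$.*

*Proof.* The minimizers $r^{-\alpha}y(r\omega)$ give the first two assertions. Lemma 2.1 gives $\|T\|\le Cr^\beta$. Hence, on the set $|y|\le r^\alpha$, $|w|\le r$,

$$G_{yy}(y,w)=G_{yyw}(0,0)w+O(r^{2\beta}).$$

Applying (6) at $w$ and at $-w$ shows that the symmetric matrix $G_{yyw}(0,0)w$ is also $O(r^{2\beta})$. So $\|G_{yy}\|\le Cr^{2\beta}$ on this set.

Expansion about the critical point $y(w)$ now yields $|G(y,w)-\mu(w)|\le Cr^\sigma$. Since $G(0,w)=0$, it follows that $|G_r|\le C$.

A partial derivative of $G_r$ of order $i$ in $\xi$ and $q-i$ in $\omega$ carries the factor $r^{i\alpha+q-i-\sigma}\le r^{q\beta-\sigma}\le1$. Thus $G_r$ differs from its Taylor polynomial of degree $q-1$ by a function of bounded $C^q$ norm. That polynomial is bounded on $\mathbb B_n\times\mathbb B_d$, so its coefficients are bounded. $\square$

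**Proof of Theorem 2.1.** All constants in this proof are absolute. Put

$$B=G_{yyt}(0,0),\qquad c=\tfrac12G_{ytt}(0,0),\qquad K=1+\sup_{\varepsilon\le|t|\le1}\frac{[y(t)]}{t^2}<\infty.$$

We regard $B$ both as an operator and as a bilinear form. Let

$$\hat A=A+K\varepsilon^2I,\qquad \|v\|=\langle\hat Av,v\rangle^{1/2}.$$

For $\varepsilon\le|t|\le1$,

$$|y(t)|\le|t|,\qquad\|y(t)\|\le2Kt^2. \tag{7}$$

We shall bound $K$ by a multiple of the number of dyadic scales in the spectrum of $\hat A$.

*Step 1 (The optimality conditions).* Let $|v|=1$ and $\varepsilon\le t\le1$. The second condition in (6) gives

$$0\le[v]^2\pm tB(v,v)+T(y(\pm t),v,v)+Ct^2.$$

By Lemma 2.1 and (7), $|T(y(\pm t),v,v)|\le C(Kt^2+t[v])$. Therefore

$$|B(v,v)|\le C\big([v]^2/t+Kt\big).$$

Choosing $t=\max\{\varepsilon,[v]/\sqrt K\}$ gives $|B(v,v)|\le C\sqrt K\|v\|$. By polarization and homogeneity,

$$|B(v,v')|\le C\sqrt K\big(\|v\||v'|+|v|\|v'\|\big)\qquad\text{for all }v,v'. \tag{8}$$

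The first condition in (6) reads

$$Ay(t)+tBy(t)+t^2c+\tfrac12T(y(t),y(t),\cdot)=O(|t|^3).$$

Define $e(t)=\hat Ay(t)+tBy(t)+t^2c$. Lemma 2.1 and (7) give

$$|\langle e(t),v\rangle|\le C\big(t^2\|v\|+K|t|^3|v|\big)\qquad\text{for }\varepsilon\le|t|\le1. \tag{9}$$

*Step 2 (Comparison of consecutive scales).* Put

$$z(t)=y(t)-\tfrac14y(2t),\qquad D=\sup_{\varepsilon\le t\le1/2}\frac{\|z(t)\|}{t^2}<\infty.$$

We claim that

$$D\le C\sqrt K. \tag{10}$$

If $1/4<t\le1/2$, then $\|z(t)\|\le C\sqrt Kt^2$, because $\hat A\preceq2KI$. For $\varepsilon\le t\le1/4$, put

$$\zeta=z(t)-\tfrac18z(2t),\qquad\zeta'=z(t)-\tfrac12z(2t).$$

The vector $c$ cancels in the identity

$$e(t)-\tfrac38e(2t)+\tfrac1{32}e(4t)=\hat A\zeta+tB\zeta'.$$

We have $|\zeta|,|\zeta'|\le Ct$ and $\|\zeta\|,\|\zeta'\|\le3Dt^2$. Pairing the identity with $\zeta$ and using (8) and (9) gives

$$\|\zeta\|^2\le C(\sqrt KD+K)t^4.$$

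Consequently,

$$\frac{\|z(t)\|}{t^2}\le\frac12\,\frac{\|z(2t)\|}{(2t)^2}+C(\sqrt KD+K)^{1/2}.$$

Taking suprema yields $D\le D/2+C(\sqrt KD+K)^{1/2}$, which implies (10).

*Step 3 (Spectral estimate of $c$).* For $j\ge0$, put $t_j=2^j\varepsilon$. Let $E_j$ be the spectral subspace of $\hat A$ for the interval $[Kt_j^2,4Kt_j^2)$. These subspaces decompose $\mathbb R^n$ orthogonally. Since $\hat A\preceq2KI$, the number $m$ of nonzero ones satisfies

$$m\le\min\{n,2+\log_2(1/\varepsilon)\}. \tag{11}$$

Let $v\in E_j$ be a unit vector and write $t=t_j$. Then $|\hat Av|\le4Kt^2$ and $\|v\|\le2\sqrt Kt$. If $t\le1/2$, pair $v$ with

$$e(t)-\tfrac18e(2t)=\hat A\big(y(t)-\tfrac18y(2t)\big)+tBz(t)+\tfrac12t^2c.$$

By (7)–(10), every term other than the last contributes $O(Kt^3)$. Hence $|\langle c,v\rangle|\le CKt$. This also holds for $t>1/2$, since $|c|\le1$.

The component of $c$ in $E_j$ thus has length at most $CKt_j$. It follows that

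$$\langle\hat A^{-1}c,c\rangle\le CmK,\qquad\text{and so}\qquad|\langle c,v\rangle|\le C\sqrt{mK}\,\|v\|\quad\text{for all }v. \tag{12}$$

*Step 4 (Conclusion).* Pair $e(t)$ with $y(t)$. By (8), (9) and (12),

$$\|y(t)\|^2\le C\sqrt{mK}\,t^2\|y(t)\|+CKt^4\qquad\text{for }\varepsilon\le|t|\le1.$$

Thus $\|y(t)\|\le C\sqrt{mK}\,t^2$. The definition of $K$ gives $K\le1+C\sqrt{mK}$, whence $K\le Cm$.

Finally, Taylor's formula at $y=y(\varepsilon)$ gives

$$\begin{aligned}G(0,\varepsilon)-\mu(\varepsilon)&=-\tfrac12[y]^2-\tfrac12\varepsilon B(y,y)-\varepsilon^2\langle c,y\rangle-\tfrac16T(y,y,y)+O(\varepsilon^4)\\&\le C\big(K^{3/2}+\sqrt m\,K^{3/2}+K\big)\varepsilon^4\le Cm^2\varepsilon^4.\end{aligned}$$

The theorem follows from (11). $\square$

**Proof of Theorem 2.2.** We use the induction scheme of Fefferman and Phong [7]: rescale until one second derivative has size one, then eliminate that variable. Lemma 2.2 supplies the rescaling. Constants now depend on $\alpha,n,d,M$.

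For $n=0$, the assertion is Taylor's theorem. Let $n\ge1$. Taylor's theorem also handles $G(0,w)$. After subtracting this function and dividing by $2M$, we may therefore assume $G(0,\cdot)=0$ and $\|G\|_q\le1$.

Put $r=\|A\|^{1/(2\beta)}\le1$. Lemma 2.2 at the scale $\max\{r,|w|\}$ gives

$$|\mu(w)|\le C\max\{r,|w|\}^\sigma. \tag{13}$$

If $r=0$, take $P=0$. Otherwise, the $\xi$-Hessian of $G_r$ at the origin is $A/\|A\|$. Choose orthogonal coordinates $\xi=(\xi_1,\xi')$ in which $\partial_1^2G_r(0,0)=1$. Also $\partial_1G_r(0,0)=0$.

Put $\eta=1/(6C_1)$ and $\theta=\eta/(8C_1)$. For $|\xi_1|\le\eta$ and $|\xi'|,|\omega|\le\theta$,

$$\partial_1^2G_r\ge\tfrac12,\qquad|\partial_1G_r(0,\xi',\omega)|\le\eta/4.$$

Hence $G_r(\cdot,\xi',\omega)$ has a unique minimizer $\varphi(\xi',\omega)$ on $[-\eta,\eta]$, and it is interior. By the implicit function theorem, $\varphi$ is $C^{q-1}$ with norm at most $C$. Set

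$$g(\xi',\omega)=G_r(\varphi(\xi',\omega),\xi',\omega).$$

Its gradient is $(\nabla_{\xi',\omega}G_r)(\varphi,\xi',\omega)$. So $g$ is $C^q$ with norm at most $C$.

Let $\kappa=\theta^{1/\beta}$, so that $\kappa\le\theta$ and $\kappa^\alpha\le\theta$. For $|\omega|\le1$, the selected minimizer of $G_r(\cdot,\kappa\omega)$ has norm at most $\theta|\omega|^\alpha/2$. Consequently, $(z,\omega)\mapsto g(\theta z,\kappa\omega)$ is $\alpha$-admissible on $\mathbb B_{n-1}\times\mathbb B_d$, with value function $r^{-\sigma}\mu(\kappa r\omega)$.

By induction, some polynomial $Q$ of degree less than $\sigma$ satisfies

$$|r^{-\sigma}\mu(\kappa r\omega)-Q(\omega)|\le C|\omega|^\sigma\qquad\text{on }\mathbb B_d.$$

In particular, the coefficients of $Q$ are bounded by $C$. The polynomial $P(w)=r^\sigma Q(w/(\kappa r))$ gives the required estimate for $|w|\le\kappa r$. For $|w|>\kappa r$, both $|P(w)|$ and $|\mu(w)|$ are at most $C|w|^\sigma$, by the degree bound and (13). $\square$

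## 3 Proof of Theorem 1.1

*Step 1 (The upper estimate).* Translate so that $\bar u=0$ and $\bar w=0$, and fix a unit vector $v\in\mathbb R^d$. As $t\downarrow0$, the vectors $u(tv)/t$ have a cluster point $\xi$ with $|\xi|\le L$. Since $F_u(u(tv),tv)=0$ for small $t$,

$$F_{uu}\xi+F_{uw}v=0$$

at the origin. The solution of this equation with least norm is $\Lambda v$. Thus $\|\Lambda\|\le L$ and $F_{uu}\Lambda+F_{uw}=0$.

Put $\gamma=\rho/(8L)$ and

$$G(y,t)=\frac{F(\gamma t\Lambda v+\rho y/2,\ \gamma tv)-F(0,0)}{2M}.$$

For $|y|,|t|\le1$, the control in this formula lies in $B(0,\rho)\subset\Omega$. We have $\|G\|_4\le1$ and $G_{yt}(0,0)=0$. The point

$$y(t)=\frac2\rho\big(u(\gamma tv)-\gamma t\Lambda v\big)$$

minimizes $G(\cdot,t)$ and has norm at most $|t|/2$. Theorem 2.1 with $v=w/|w|$ and $\varepsilon=8\tau$ gives (3).

*Step 2 (The extremal cost).* Write $t$ for the scalar parameter. For $1\le i\le n$, put

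$$a_i=2i-1,\qquad Q_i(u)=\sum_{j=i}^n\frac{u_j^2}{j},\qquad R_i(u)=2^{-i}u_i+Q_i(u),$$

and define

$$F(u,t)=\sum_{i=1}^na_i\big(R_i(u)^2-2^{1-i}t^2u_i\big). \tag{14}$$

Since $\sum_{i\le j}a_i=j^2$,

$$\sum_ia_iQ_i^2=\sum_{j,l}\frac{\min\{j,l\}^2}{jl}u_j^2u_l^2\le|u|^4. \tag{15}$$

Thus $F$ is a quartic polynomial bounded on $\mathbb B_n\times[-1,1]$ independently of $n$. Restricting to lines through the origin bounds its homogeneous parts. Polarization then bounds its derivatives on this set by an absolute constant $M$.

Because $Q_1\ge|u|^2/n$, the function $F(\cdot,t)$ is coercive and has a minimizer. Also $F(0,t)=0$ and $F(u,0)\ge0$, so $0\in S(0)$. Clearly $F_{ut}(0,0)=0$, so $\Lambda=0$.

By symmetry, it suffices to consider $0<t\le1/2$. Put

$$J=\min\{n,\lfloor\log_2(1/t)\rfloor\},\qquad E(u)=\Big(\sum_j\frac{\min\{j,J\}^2}{j}u_j^2\Big)^{1/2}.$$

Then $2^Jt\le1$, and $2^{-J}<2t$ if $J<n$. Since $E^2=\sum_{i\le J}a_iQ_i$, completing squares gives

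$$F(u,t)+J^2t^4=\sum_{i\le J}a_i(R_i-t^2)^2+2t^2E^2+\sum_{i>J}a_i\big(R_i^2-2^{1-i}t^2u_i\big). \tag{16}$$

Test (16) with $u_i=2^it^2$ for $i\le J$ and $u_i=0$ otherwise. For this control, $|u|^2\le\frac43t^2$, $E^2\le J|u|^2$, and $R_i-t^2=Q_i$ for $i\le J$. The last sum vanishes. By (15),

$$V(t)\le-J^2t^4+5Jt^4. \tag{17}$$

This gives (4) whenever $J\ge10$.

*Step 3 (The selection is upper Lipschitzian, uniformly in $n$).* Let $u\in S(t)$. We show that $|u|\le Ct$ for $t$ below an absolute threshold. All constants are absolute.

The Cauchy–Schwarz inequality gives

$$\sum_{i>J}a_i2^{-i}|u_i|\le E\Big(\sum_{i>J}\frac{i\,a_i^24^{-i}}{J^2}\Big)^{1/2}\le C\sqrt J\,tE, \tag{18}$$

the sums being empty if $J=n$. By (16)–(18),

$$\sum_{i\le J}a_i(R_i-t^2)^2+2t^2E^2\le5Jt^4+C\sqrt J\,t^3E.$$

Hence

$$E^2\le CJt^2,\qquad\sum_{i\le J}a_i(R_i-t^2)^2\le CJt^4. \tag{19}$$

We treat three ranges of indices.

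For $J/2<j\le J$, the weight of $u_j^2$ in $E^2$ is at least $J/2$. These indices contribute at most $Ct^2$ to $|u|^2$.

For $j\le J/2$, use $Q_j\le E^2$ and (19) to obtain $|u_j|=2^j|R_j-Q_j|\le C2^jJt^2$. These indices contribute at most

$$CJ^22^Jt^4\le CJ^22^{-J}t^2\le Ct^2.$$

Finally, let $j>J$, so that $J=\lfloor\log_2(1/t)\rfloor$. The equation $\partial F/\partial u_j=0$ is

$$\Big(a_j4^{-j}+\frac{2Z_j}{j}\Big)u_j=a_j2^{-j}(t^2-Q_j),\qquad Z_j=\sum_{i\le j}a_iR_i. \tag{20}$$

Use (19) and Cauchy–Schwarz for the terms with $i\le J$, and use $Q_i\ge0$ and (18) for the others. This gives

$$Z_j\ge(J^2-CJ^{3/2}-CJ)t^2\ge\tfrac12J^2t^2$$

once $J\ge J_0$, for an absolute integer $J_0\ge10$. Also $0\le Q_j\le E^2/J^2\le Ct^2$. Thus (20) yields $|u_j|\le C(j/J)^22^{-j}$. These indices contribute at most $C4^{-J}\le Ct^2$.

So $(H_1)$ holds with $\rho=2^{-J_0}$ and an absolute $L$. For $n\ge10$ and $0<t\le\rho$ we have $J\ge10$, which completes the proof of (ii). $\square$

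Two elementary examples complement the theorem.

**Example 3.1** The expansion cannot in general be continued by a quartic term. Take

$$F(u,w)=(w_1^2+w_2^2)u^2-2w_1^3u.$$

The selection $u(w)=w_1^3/|w|^2$, with $u(0)=0$, is globally Lipschitz. The value function $V(w)=-w_1^6/|w|^2$ is homogeneous of degree four and is not a polynomial. Hence no polynomial approximates it at $0$ with error $o(|w|^4)$.

**Example 3.2** The constant in the fourth-order remainder must grow with the horizon even when all stage variables are scalar. Take $x_0=0$, $x_{k+1}=x_k+2^{-k-1}w_k$, $\Omega_k=\mathbb R$, $h_N=0$ and

$$h_k=(4^{-k}+x_k^2)u_k^2-2^{1-k}x_k^2u_k.$$

Then $|x_k|\le|w|$, and the optimal controls satisfy

$$0\le u_k=\frac{2^{-k}x_k^2}{4^{-k}+x_k^2}\le\min\{2^{-k},2^k|w|^2\}.$$

Thus $|u(w)|\le2|w|$. The quartic $F$ is bounded on $\mathbb B_N\times\mathbb B_N$ independently of $N$, so $(H_1)$ holds at $0$ with absolute constants. Here $\Lambda=0$ and $F(0,\cdot)=0$, while

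$$\lim_{t\to0}t^{-4}V(2t,0,\dots,0)=-(N-1).$$

## 4 Proof of Theorem 1.2

*Step 1 (The expansion).* Again let $\bar u=0$ and $\bar w=0$. Choose $\delta\in(0,\rho]$, depending only on $\alpha,L,\rho$, such that $L\delta^\alpha\le\rho/4$ and $|p(w)|\le\rho/2$ for $|w|\le\delta$. The function

$$G(y,w)=F(p(\delta w)+\rho y/2,\ \delta w)-F(0,0)$$

is $\alpha$-admissible, with value function $V(\delta w)-V(0)$. Its $C^q$ norm is bounded in terms of the constants in the theorem. If $\alpha\ge1/3$, then $\sigma=s(\alpha)$, and Theorem 2.2 gives (5).

For $\alpha<1/3$, optimality gives

$$F(u(w),w)-F(u(w),0)\le V(w)-V(0)\le F(0,w)-F(0,0).$$

Both outer expressions are within $M(|u(w)|+|w|)|w|$ of $\langle F_w(0,0),w\rangle$. This proves (5) with $s=1+\alpha$.

*Step 2 (Regularity on an open set).* We use the standard converse to Taylor's theorem. Let $P_a$ be the polynomial in (5) at $a$, and put $m=\lceil s\rceil-1$. If $0<r=|a-b|\le\delta/2$, then $|P_a-P_b|\le Cr^s$ on $B(b,r)$. Equivalence of norms on polynomials gives

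$$\|D^j(P_a-P_b)(b)\|\le Cr^{s-j},\qquad0\le j\le m.$$

Put $f_j(a)=D^jP_a(a)$, so that $f_0=V$. For $j<m$ we have $s-j>1$, and the estimate shows that $Df_j=f_{j+1}$. For $j=m$, it shows that $f_m$ is locally Hölder with exponent $s-m$. This proves (i).

*Step 3 (Model problems).* For $\alpha\le1/3$, take

$$F(u,w)=\frac{|u|^{1+1/\alpha}}{1+1/\alpha}-uw.$$

This cost is $C^4$, and it is a polynomial when $\alpha=1/3$. Its unique minimizer is $\operatorname{sgn}(w)|w|^\alpha$, and $V(w)=-|w|^{1+\alpha}/(1+\alpha)$. This proves (ii) in that range.

For $\alpha>1/3$ and $0<r\le1$, put

$$\Phi_r(u,t)=\begin{cases}\frac14u^4+\frac12r^{2\alpha}u^2-r^{3\alpha-1}tu,&\alpha\le1,\\[2pt] \frac12(r^2+t^2)u^2-r^{\alpha+2}u,&\alpha>1.\end{cases}$$

These polynomials have coefficients bounded by one, and $\Phi_r(r^\alpha u,rt)=r^s\Phi_1(u,t)$. Their minimizers and values are therefore

$$g_r(t)=r^\alpha g(t/r),\qquad r^s\psi(t/r).$$

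In the first case, $g^3+g=t$ and $\psi'=-g$. In the second, $g=1/(1+t^2)$ and $\psi=-g/2$. In both cases $\psi$ is real analytic and is not a polynomial.

Let $\ell=\lceil\alpha\rceil-1$. We need two facts.

(a) The Hölder seminorm of $g_r^{(\ell)}$ on $\mathbb R$, with exponent $\alpha-\ell$, is finite and independent of $r$. Independence follows by scaling. For finiteness, note that $g$ is both Lipschitz and $1/3$-Hölder in the first case, and has bounded derivatives of all orders in the second.

(b) As $r\to0$, $g_r$ tends to zero with all its derivatives, uniformly on compact subsets of $\mathbb R\setminus\{0\}$. In the first case, $g_r=r^{\alpha-1/3}z$ with $z^3+r^{2/3}z=t$, and $z$ converges smoothly to $t^{1/3}$ away from $0$. In the second, $g_r=r^{\alpha+2}/(r^2+t^2)$.

*Step 4 (Gluing).* Choose disjoint compact intervals $I_j\subset(0,1)$ with midpoints $w_j\to0$. Choose $C^\infty$ functions $\chi_j\ge0$ and $\tilde\chi_j$, supported in the interior of $I_j$, such that:

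* $\|\chi_j\|_{C^j}\le2^{-j}$;
* $\chi_j$ equals a constant $c_j>0$ near $w_j$;
* $\tilde\chi_j=1$ on $\operatorname{supp}\chi_j$.

Next choose $0<r_j\le c_j^{\,j}$ so small that $\chi_j=c_j$ on $[w_j-r_j,w_j+r_j]$ and

$$\|(1-\tilde\chi_j)\,g_{r_j}(\cdot-w_j)\|_{C^{\ell+1}(I_j)}\le1.$$

This is possible by (b). Define

$$F_0(u,w)=\sum_j\chi_j(w)\Phi_{r_j}(u,w-w_j),\qquad u(w)=\sum_j\tilde\chi_j(w)g_{r_j}(w-w_j).$$

The first series converges locally uniformly with all derivatives, so $F_0$ is $C^\infty$. For every $w$, the point $u(w)$ minimizes $F_0(\cdot,w)$.

By (a) and the choice of $r_j$, the $\ell$th derivatives of the terms of the second series have uniformly bounded Hölder seminorms. Their supports lie in disjoint intervals, so the partial sums obey twice the same bound. These sums vanish outside $[0,1]$, and the Arzelà–Ascoli theorem shows that $u(\cdot)$ is $\mathrm{Lip}(\alpha)$.

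By Whitney's classical observation, every closed set is the zero set of a nonnegative $C^\infty$ function. Add such a function for the graph of $u(\cdot)$ to $F_0$, and call the sum $F$. The value function is unchanged, and $u(w)$ is now the unique minimizer. With $p$ the Taylor polynomial of $u(\cdot)$ of degree $\ell$, hypothesis $(H_\alpha)$ holds on $(-1,1)$ with fixed constants. Moreover,

$$V(w_j+r_jt)=c_jr_j^s\psi(t)\qquad\text{for }|t|\le1.$$

Suppose that $V$ is $\mathrm{Lip}(s')$ near $0$ for some $s'>s$. For large $j$, Taylor's formula at $w_j$ bounds the uniform distance on $[-1,1]$ from $\psi$ to the polynomials of degree less than $s'$ by

$$Cr_j^{s'-s}/c_j\le Cc_j^{\,j(s'-s)-1}.$$

The right side tends to zero. Hence $\psi$ is a polynomial on $[-1,1]$, a contradiction. $\square$

**Remark 4.1** Two finer questions are not settled here. The lower bound of order $n^2$ uses $n$ controls in a single stage; for bounded stage dimensions, our bounds on the fourth-order constant are of orders $N$ and $N^2$. Also, for $\alpha<1/3$, sharpness is proved among $C^4$ costs, and $C^\infty$ costs might allow a larger exponent.
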